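# How Transformers Learn Even Pairs: Global Convergence, Tight Rates and Implicit Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

Regular languages are a standard test of what transformers can learn, and "even pairs" is one of the few for which joint training of an attention layer and a linear layer has been analyzed. Huang, Liang and Yang (2025) studied this task from zero initialization and gave a loss bound of order $1/\sqrt t$ on a finite horizon. We analyze the same model for all time. Our results hold for plain gradient descent with a constant step size $\eta$, from every bounded initialization, provided the softmax scale $\lambda$ is large enough. For zero initialization and strings of length at most $N$, we need only $\lambda\gtrsim N^{3/2}\log N$. The loss is then $O(\lambda N^{3/2}\log\lambda/(\eta t))$ at every step $t$, which is tight up to logarithmic factors. Training passes through three phases. The first is a plateau of length $\Theta(\lambda\log\lambda/\eta)$, which contains the whole horizon studied before. In the second, both layers grow like $\sqrt{\log t}$ along explicit directions. In the third, attention saturates and the linear layer converges in direction to a max-margin separator with entries in $\{-1,0,1\}$. The squared norm of this separator is exactly the upper limit of $\eta t$ times the loss.

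## 1 Introduction

Formal languages let us ask precisely which computations a transformer acquires in training (Delétang et al., 2023). The **even pairs** language is a basic example. A binary string belongs to it exactly when its first and last symbols agree. In a string of length at least two, no single token carries information about the label, so the attention layer and the linear layer must cooperate.

Huang et al. (2025) gave the first analysis of this cooperation. Their main results (Theorems 4.4 and 4.5) treat gradient descent (GD) from zero, with a two-stage step size, up to a time $T=O(\lambda^{2/3}/(\eta N))$. On this horizon attention moves little. They bound the angle between the linear layer and the max-margin separator $u^*_{EP}$ of the early attention outputs, and they bound the loss by $O(N\|u^*_{EP}\|^2/(\eta\sqrt t))$. These results do not determine whether the loss tends to zero, at what rate, or whether the linear layer has a limiting direction.

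We answer all three questions for the same model, data and loss.

| | Huang et al. (2025) | This paper |
|---|---|---|
| Horizon | $O(\lambda^{2/3}/(\eta N))$ | all $t$ |
| Scale, from zero | $\lambda\gtrsim N^2$ | $\lambda\gtrsim N^{3/2}\log N$ |
| Other initializations | not covered | every bounded one, if $\lambda\gtrsim N^{5/2}$ |
| Step size | two-stage, $O(\min\{N^{-1},\lambda^{-2/3}\})$ | constant, independent of $N,\lambda$ |
| Loss | order $1/\sqrt t$ | order $1/t$, tight |
| Linear layer | angle bound | converges in direction |

We make three contributions.

First, we prove global convergence at rate $1/t$. For zero initialization, our bound is tight in $t$, $\eta$, $\lambda$ and $N$ up to logarithmic factors.

Second, we determine the implicit bias on two time scales. For a period exponentially long in $\lambda/N^{3/2}$, both layers follow the solution of a bilinear max-margin problem. As $t\to\infty$, the linear layer follows the max-margin separator of the saturated attention outputs.

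Third, we control the two layers together through a cycle of norm inequalities. This argument needs no symmetry of the parameters and does not track individual attention scores.

## 2 Related Work

**Learning regular languages with transformers.** The closest work is Huang et al. (2025). We take from it the model, the symmetry of the zero-initialized trajectory, the separating direction $p$ below, and the observation that strings of length one start the learning. Han and Ghoshdastidar (2026) prove that a layerwise schedule learns occurrence languages, and treat even pairs experimentally. Kim and Suzuki (2024) and Wen et al. (2024) analyze parity learned with chain-of-thought (CoT) supervision.

**Joint training of attention and linear layers.** Tarzanagh et al. (2023) study a joint regularization path. Vasudeva et al. (2024) obtain rates for normalized updates under a specific data model. Wang et al. (2024) prove convergence from zero for sparse token selection with squared loss. Varre et al. (2026) show that gradient flow makes attention one-hot in a value–softmax model with a single logistic target. In even pairs, by contrast, every token occurs with both labels.

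**Implicit bias.** Soudry et al. (2018) established the max-margin bias of linear logistic regression. Lyu and Li (2020) and Kunin et al. (2022) treat homogeneous and quasi-homogeneous networks once the data are separated. The extension of Cai et al. (2025) excludes softmax attention. Our proofs adapt three known ideas: the normalized margin of Lyu and Li, the balance between layers of Du et al. (2018), and the perceptron and convexity arguments used by Ji and Telgarsky (2018).

## 3 Problem Formulation

**Notations.** Norms are Euclidean or Frobenius, and $\Delta a_t=a_{t+1}-a_t$. The maximum length is $N\ge2$. We write $\mathbb E_L$ for the average over $\{\mathtt a,\mathtt b\}^L$, and $\mathbb S=\sum_{L=1}^N\mathbb E_L$.

**Task and embedding.** A string has label $y=1$ if its first and last symbols agree, and $y=-1$ otherwise. Symbol $w$ at position $\ell$ is embedded as $E_\ell^w$. These $2N$ tokens form the standard basis of $\mathbb R^{2N}$.

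**One-layer transformer.** For $X=[x_1,\dots,x_L]$ and $\theta=(u,W)$, define the token scores, attention scores and attention weights by
$$U_\ell=u^\top x_\ell,\qquad s_\ell=x_\ell^\top Wx_L/\lambda,\qquad \varphi=\operatorname{softmax}(s).$$
The attention output is $v(X)=\sum_\ell\varphi_\ell x_\ell$. The model output is $\mathtt T=u^\top v(X)$, and the margin is $M=y\mathtt T$.

**Learning objective.** With $J(m)=\log(1+e^{-m})$, the loss and the update are
$$\mathcal L(\theta)=\mathbb S[J(M)],\qquad \theta_{t+1}=\theta_t-\eta\nabla\mathcal L_t,$$
where $\mathcal L_t=\mathcal L(\theta_t)$.

**Parameter setup.** Call $\theta$ *symmetric* if, for each $L\ge2$, the scores $U_1,\dots,U_L,s_2,\dots,s_L$ are the same for all strings of length $L$, and $s_1$ depends only on $L$ and the label. Zero is symmetric. Put
$$K=\Big(\sum_{L=2}^NL^2\Big)^{1/2}=\Theta(N^{3/2}),\qquad \mu=\begin{cases}1/2&\theta_0\text{ symmetric},\\2^{-N}&\text{otherwise},\end{cases}\qquad \nu=\log\frac\lambda\mu .$$
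Fix any $B\ge1$. All results assume
$$\|\theta_0\|\le B,\qquad 0<\eta\le c_0,\qquad \lambda\ge\max\{2,\,C_0K\nu\},$$
where $c_0$ is sufficiently small and $C_0$ sufficiently large. These constants, the constants $c,C>0$, and those hidden in $O(\cdot)$ and $\Theta(\cdot)$ depend only on $B$. The condition on $\lambda$ holds for $\lambda\ge CN^{3/2}\log N$ in the symmetric case, and for $\lambda\ge CN^{5/2}$ in general.

The schedule of Huang et al. multiplies the attention step size by $\lambda$ for the first $O(1/(\eta N))$ steps. By Lemma A.1, that stage ends at a symmetric point of norm $O(1)$. Our results therefore cover their algorithm too, with time counted from that point.

## 4 Even Pairs Problem

**Key challenges.** The loss is not convex, and uniform attention does not separate the data. We must first show that GD reaches a separating point at all. Later the attention weights move far from uniform, so no single expansion of the softmax is valid throughout training.

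**Two directions.** Define
$$p=\tfrac12(E_1^{\mathtt a}+E_1^{\mathtt b}-E_2^{\mathtt a}-E_2^{\mathtt b}),\qquad V_L=\tfrac12(E_1^{\mathtt a}-E_1^{\mathtt b})(E_L^{\mathtt a}-E_L^{\mathtt b})^\top,\qquad P=\frac1K\sum_{L=2}^NLV_L .$$
The matrices $V_L$ are orthonormal, and $\|p\|=\|P\|=1$. Moving along $V_L$ raises the attention score of the first token when it matches the last token, and lowers it otherwise.

### 4.1 Phase 1: Plateau and Alignment of the Linear Layer

**Theorem 4.1 (Phase 1).** *Let $t_1$ be the first time with $\|u_t\|\ge\sqrt\lambda$. Then*
$$\eta t_1=\Theta(\lambda\log\lambda),\qquad \langle u_{t_1},p\rangle\ge(1-C\lambda^{-1/4})\|u_{t_1}\|.$$
*Moreover, $\mathcal L_t\ge(N-1)\log2-C\lambda^{-1/3}$ whenever $\eta t\le c\lambda\log\lambda$.*

The value $(N-1)\log2$ is the loss of the zero predictor on lengths $2,\dots,N$. For large $\lambda$, the horizon of Huang et al. lies inside this plateau. Their loss bound therefore cannot become small on its horizon, and the factor $\|u^*_{EP}\|$ in it must grow with $\lambda$.

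### 4.2 Phase 2: Balanced Growth and Joint Margin Maximization

**Theorem 4.2 (Phase 2).** *There is a constant $c_1>0$, with $c_1\lambda/K\ge7\nu$, such that the following holds. Suppose $\tau=\log(\eta t)$ lies in $[6\nu,\,c_1\lambda/K]$, and put $\varepsilon=(\nu/\tau)^{1/2}+(K\tau/\lambda)^{1/4}$. Then each of*
$$\|u_t\|,\qquad\langle u_t,p\rangle,\qquad\|W_t\|,\qquad\langle W_t,P\rangle$$
*equals $(1+O(\varepsilon))\sqrt{4\lambda K\tau}$.*

Thus for $\nu\ll\tau\ll\lambda/K$, the two layers have nearly equal norms and point along $p$ and $P$, whatever the initialization.

These directions solve a max-margin problem. Write $\bar U=L^{-1}\sum_\ell U_\ell$. To first order in $W/\lambda$, the output is $\bar U+L^{-1}\sum_\ell(U_\ell-\bar U)s_\ell$. Consider
$$\min\|\theta\|\quad\text{s.t.}\quad \bar U=0\ \text{ and }\ \frac yL\sum_\ell U_\ell s_\ell\ge1\quad\text{for all strings with }L\ge2 .$$
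The equality constraints force $u=zp$ for a scalar $z$. Averaging the inequalities gives $z\langle W,V_L\rangle\ge4\lambda L$. The solutions are therefore $\pm\sqrt{4\lambda K}\,(p,P)$.

### 4.3 Phase 3: Saturation and Implicit Bias

**Theorem 4.3 (Phase 3).** *The limit $u^*=\lim_{t\to\infty}u_t/\log t$ exists and has the following properties.*

1. *There is a set $S$ of tokens at positions at least two, containing $E_2^{\mathtt a}$ and $E_2^{\mathtt b}$, such that $u^*=E_1^{\mathtt a}+E_1^{\mathtt b}-\sum_{x\in S}x$.*
2. *On each positive string, the attention weight of the first token tends to one. On each negative string, the total weight of the tokens in $S$ tends to one.*
3. *The vector $u^*$ is the unique solution of*
$$\min\|u\|\quad\text{s.t.}\quad\liminf_{t\to\infty}\,y\langle u,v_t(X)\rangle\ge1\quad\text{for all }X.$$

In particular, $W_t$ is unbounded. The limiting separator is determined by the final attention outputs. The next theorem covers all three phases and the transitions between them.

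**Theorem 4.4 (Convergence of loss).** *For every $t\ge1$,*
$$\mathcal L_t\le\frac{C\lambda K\nu}{\eta t}.$$
*Conversely, $\sup_t\eta t\mathcal L_t\ge c\lambda K/\nu$. Finally,*
$$\limsup_{t\to\infty}\eta t\mathcal L_t=\lim_{t\to\infty}\frac1{\log t}\sum_{k<t}\eta\mathcal L_k=\|u^*\|^2\in\{4,\dots,2N\}.$$

For zero initialization, the best constant in a bound $\mathcal L_t\le\text{const}/(\eta t)$ is thus $\lambda N^{3/2}$, up to a factor $O(\log\lambda)$. The asymptotic constant is at most $2N$, however large $\lambda$ is. The proofs are in Appendix B.

## 5 Parity Check Problem

Parity check asks whether a string contains an even number of $\mathtt b$'s. Huang et al. (2025) reduce it to even pairs by *truncated CoT*. On an input of length $L\ge2$, one repeats the following $L-1$ times: predict the even pairs label, append $\mathtt a$ for $+1$ or $\mathtt b$ for $-1$, and delete the first symbol. The last prediction is the answer. Theorem 4.4 bounds the training time this procedure needs.

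**Corollary 5.1.** *For every $t\ge C\lambda K\nu/(\eta\mu)$, truncated CoT with parameters $\theta_t$ computes the parity of every string of length $2,\dots,N$. From zero initialization, with $\eta=c_0$ and a suitable $\lambda=\Theta(N^{3/2}\log N)$, training takes $O(N^3\log^2N)$ steps.*

## 6 Conclusion

Constant-step GD learns even pairs from every bounded initialization when $\lambda$ is large enough. The loss decays at the tight rate $1/t$, and the linear layer converges in direction to a max-margin separator. Our proof does not decide whether $S$ can contain tokens beyond position two. It also does not cover small $\lambda$ or the teacher-forcing objective of Huang et al.

## A Auxiliary Lemmas and Equations

Write $g=g(M)=1/(1+e^M)$, $G_L=\mathbb E_Lg$ and $G=\sum_{L=1}^NG_L\le\mathcal L$. Put $z=\langle u,p\rangle$, $r_L=\langle W,V_L\rangle$ and $r=(r_2,\dots,r_N)$.

Let $W^{(L)}$ be the two columns of $W$ for position $L$, and put $\epsilon_L=\|W^{(L)}\|/\lambda$. On strings of length $L$ we have $\|s\|\le\epsilon_L$ and $\|U\|\le\|u\|$. By Cauchy–Schwarz, $\sum_L\epsilon_L/L\le2\|W\|/\lambda$. Let $W^\circ$ be $W$ with all rows beyond position two set to zero.

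For $L\ge2$, the label has mean zero. It is independent of $x_1$, and also independent of $(x_2,\dots,x_L)$. Hence $\mathbb E_L[y\bar U]=0$. Put $m_L=\mathbb E_LM$. Since $g$ is decreasing,
$$\mathcal D:=\sum_{L\ge2}\big(G_Lm_L-\mathbb E_L[gM]\big)=\sum_{L\ge2}\mathbb E_L\big[(g(M)-g(m_L))(m_L-M)\big]\ge0,\tag{1}$$
and the integrand on the right is pointwise nonnegative.

We use two classical inequalities. Hardy's inequality states that $\sum_n(n^{-1}\sum_{i\le n}|a_i|)^2\le4\|a\|^2$. Khintchine's inequality states that $\mathbb E|a_0+\sum_ia_i\xi_i|\ge\|a\|/\sqrt3$ for independent uniform signs $\xi_i$.

### A.1 Gradients Calculation

The gradients are
$$-\nabla_u\mathcal L=\mathbb S[gy\,v(X)],\qquad-\nabla_W\mathcal L=\frac1\lambda\mathbb S\Big[gy\sum_\ell\varphi_\ell(U_\ell-\mathtt T)x_\ell x_L^\top\Big].\tag{2}$$
Along a direction $(u',W')$ with scores $U',s'$,
$$D\mathtt T=\langle\varphi,U'\rangle+\operatorname{Cov}_\varphi(U,s'),\qquad D^2\mathtt T=2\operatorname{Cov}_\varphi(U',s')+\sum_\ell\varphi_\ell(U_\ell-\mathtt T)(s'_\ell-\langle\varphi,s'\rangle)^2 .$$
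With $\pi=\max_\ell\varphi_\ell$, Cauchy–Schwarz gives
$$|\operatorname{Cov}_\varphi(U,s')|\le\pi\|U\|\|s'\|,\qquad|D^2\mathtt T|\le2\pi\|s'\|\big(\|U'\|+\|U\|\|s'\|\big).\tag{3}$$
Thus $\|\nabla_u\mathcal L\|\le G$ and $\|\nabla_W\mathcal L\|\le G\|u\|/\lambda$ always. If $\|W\|\le\lambda$, then $\pi\le e^2/L$, and
$$\|\nabla_{W^{(L)}}\mathcal L\|\le e^2G_L\|u\|/(\lambda L).\tag{4}$$
The block $W^{(1)}$ has zero gradient.

**Lemma A.1.** *Gradient steps preserve symmetry, even with different step sizes for the two layers. Consequently, $J(M)\le\mathcal L_t/\mu$ for every string and every $t$. Also, the first stage of Huang et al. ends at a symmetric point of norm $O(1)$.*

*Proof.* Symmetry imposes separate linear conditions on $u$ and $W$. At a symmetric point, $g,\varphi,U,\mathtt T$ depend only on $(L,y)$. By (2) and the independence noted above:

- the gradient entry at $E_\ell^w$ does not depend on $w$;
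- for $2\le\ell\le L$, the entry at $(x_\ell,x_L)$ is the same for all strings of length $L$;
- the entry at $(x_1,x_L)$ depends only on $(L,y)$.

So the gradient is symmetric. Each margin value is therefore shared by strings of total weight at least $\mu$, which gives the second claim. The third follows from $\|\nabla_u\mathcal L\|\le N$ and $\lambda\|\nabla_W\mathcal L\|\le N\|u\|$. ∎

### A.2 Estimates Near Uniform Attention

**Lemma A.2 (Descent).** *We have $\mathcal L_0\le N\log2+C$. If $\|\theta_t\|\le\lambda/4$, then $\|\nabla\mathcal L_t\|\le1+C\|\theta_t\|$, $\|\theta_{t+1}\|\le2\|\theta_t\|+1$, and*
$$\mathcal L_{t+1}\le\mathcal L_t-\tfrac\eta2\|\nabla\mathcal L_t\|^2.$$

*Proof.* On the ball $\|\theta\|\le\lambda$, take a unit direction $(u',W')$. We have $|D^2\mathcal L|\le\mathbb S[(D\mathtt T)^2+|D^2\mathtt T|]$. Since $|\langle\varphi,U'\rangle|\le e^2L^{-1}\sum_{i\le2L}|u'_i|$, Hardy's inequality gives $\mathbb S[\langle\varphi,U'\rangle^2]\le C$. By (3), the remaining terms sum to at most
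$$C\sum_L\big(\|W'^{(L)}\|/L+\|W'^{(L)}\|^2\big)\le C.$$
So $\mathcal L$ is $C$-smooth on this ball. Also $\mathcal L(0)=N\log2$ and $-\nabla\mathcal L(0)=(\frac14(E_1^{\mathtt a}+E_1^{\mathtt b}),0)$. All claims follow when $c_0$ is small. ∎

**Lemma A.3.** *Suppose $\|\theta\|\le\lambda$ and $\mathcal L(\theta)\le\mathcal L_0$. Put $H=1+\|u\|\|W\|/\lambda$. Then*
$$\mathcal L(\theta)\ge(N-1)\log2-C\|u\|\|W\|/\lambda,\qquad\mathcal L_0-\mathcal L(\theta)\le CH,\tag{5}$$
$$\langle p,-\nabla_u\mathcal L\rangle=G_1/2+O(\|W\|/\lambda),\qquad\sum_{L\ge2}|m_L|\le C\|u\|\|W\|/\lambda.\tag{6}$$
*On every string of length $L\ge2$,*
$$U_1=z/2+O(H),\qquad U_2=-z/2+O(H),\qquad|\bar U|\le C\sqrt{H\|u\|},\qquad|\mathtt T-\bar U|\le CH.\tag{7}$$

*Proof.* Apply Taylor's theorem and (3) to $\sigma\mapsto\langle\operatorname{softmax}(\sigma s),a\rangle$ for unit vectors $a$. This gives
$$\Big\|\varphi-\frac{\mathbf1}L\Big\|\le\frac{C\epsilon_L}L,\qquad\Big\|\varphi-\frac{\mathbf1+s-\bar s\mathbf1}L\Big\|\le\frac{C\epsilon_L^2}L,\tag{8}$$
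where $\bar s$ is the mean of $s$. Hence $|\mathtt T-\bar U|\le C\|u\|\epsilon_L/L$. Now (6) follows from $\langle p,v(X)\rangle=(\varphi_1-\varphi_2)/2$ and $\mathbb E_L[y\bar U]=0$.

The function $J(m)=\log2-m/2+\log\cosh(m/2)$ is 1-Lipschitz. Dropping the length-one term, we get
$$\mathcal L(\theta)\ge(N-1)\log2+\sum_{L\ge2}\mathbb E_L\log\cosh(\bar U/2)-C\|u\|\|W\|/\lambda .$$
Together with Lemma A.2, this proves (5) and $\mathbb E_L|\bar U|\le CH$.

The function $\bar U$ is affine in $L$ independent signs. Khintchine's inequality and Cauchy–Schwarz therefore give $\max_X|\bar U|\le C\sqrt LH$. Also $|\bar U|\le\|u\|/\sqrt L$. The geometric mean of these bounds is the bound on $\bar U$ in (7).

For $L=2$ we obtain $|U_1+U_2|\le CH$ on all four strings. The definition of $z$ then gives the first two claims of (7). ∎

Define $\delta(Z)=(1/Z+Z/\lambda)^{1/2}$. The function $\sqrt Z\,\delta(Z)$ is increasing.

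**Lemma A.4.** *In the setting of Lemma A.3, suppose $\|\theta\|\le125Z$ and $\delta=\delta(Z)\le1$. Put $\mathcal E=Z(G_1+\sum_{L\ge2}G_L\epsilon_L/L)$. For $L\ge2$,*
$$m_L=\frac{zr_L}{4\lambda L}+O\Big(\frac{\delta Z\epsilon_L}L\Big),\qquad\langle V_L,-\nabla_W\mathcal L\rangle=\frac{G_L}{4\lambda L}\big(z+O(\delta Z)\big).\tag{9}$$
*Moreover,*
$$z\langle p,-\nabla_u\mathcal L\rangle-\langle W^\circ,-\nabla_W\mathcal L\rangle=\tfrac12zG_1+O(\delta\mathcal E),\tag{10}$$
$$\langle u,-\nabla_u\mathcal L\rangle-\sum_{L\ge2}r_L\langle V_L,-\nabla_W\mathcal L\rangle=\tfrac12zG_1-\mathcal D+O(\delta\mathcal E).\tag{11}$$

*Proof.* Here $H\le C\delta^2Z$ and $\epsilon_L\le C\delta^2$. By (7) and (8), $|\bar U|$ and $|\mathtt T|$ are $O(\delta Z)$, and
$$\varphi_1(U_1-\mathtt T)=\frac{z+O(\delta Z)}{2L},\qquad\varphi_2(U_2-\mathtt T)=\frac{-z+O(\delta Z)}{2L}.\tag{12}$$
Since $x_1^\top V_Lx_L=y/2$, the second part of (9) follows from (2).

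For the first part, (8) gives
$$\mathtt T=\bar U+\frac1L\sum_\ell(U_\ell-\bar U)s_\ell+O(Z\epsilon_L^2/L).$$
Multiply by $y$ and average. Since $\mathbb E_L[ys_1]=r_L/(2\lambda)$, the term $\ell=1$ gives the main term with the stated error. The terms $\ell\ge2$ sum to a function of $(x_2,\dots,x_L)$ minus $L^{-2}(U_1-z/2)\sum_{\ell\ge2}s_\ell$. The former is uncorrelated with $y$, and the latter is $O(H\epsilon_L/L)$.

For (10), length one contributes $zG_1/2$. By (8) and (12), a length $L\ge2$ contributes
$$\frac z{2L}\mathbb E_L[gy(s_1-s_2)]+O(\delta ZG_L\epsilon_L/L)$$
to each of the two terms on the left, so the main parts cancel.

For (11), note that
$$\langle u,-\nabla_u\mathcal L\rangle=\mathbb S[gM]=G_1\big(z/2+O(H)\big)+\sum_{L\ge2}G_Lm_L-\mathcal D.$$
Now use (9) and $|r_L|\le\lambda\epsilon_L$. ∎

### A.3 The Normalized Margin

The next lemma does not require attention to be near uniform. It adapts the argument of Lyu and Li (2020), normalizing by the linear layer alone. Put
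$$\Lambda_t=\log\frac{\mu}{6\mathcal L_t},\qquad\gamma_t=\frac{\Lambda_t}{\|u_t\|},\qquad\kappa_t=e^{-\Lambda_t/2}.$$

**Lemma A.5.** *Suppose $\Lambda_t$ exceeds a sufficiently large absolute constant and $\gamma_t\ge1/\lambda$. Then every margin at time $t$ is at least $\Lambda_t+1$, we have $G\ge(1-\kappa_t)\mathcal L_t$, and*
$$\big|\Delta\mathcal L_t+\eta\|\nabla\mathcal L_t\|^2\big|\le\kappa_t\eta\|\nabla\mathcal L_t\|^2,\tag{13}$$
$$\Delta\frac1{\mathcal L_t}\ge\eta\gamma_t^2,\qquad\Delta\gamma_t\ge\frac{(1-\kappa_t)\eta\|\nabla_W\mathcal L_t\|^2}{\mathcal L_t\|u_{t+1}\|}.\tag{14}$$
*In particular, the hypotheses hold at all later times.*

*Proof.* By Lemma A.1, $J(M)\le e^{-\Lambda_t}/6$. So $M>0$ and $e^{-M}\le2J(M)\le e^{-\Lambda_t-1}$. The bound on $G$ follows from $g\ge(1-e^{-M})J(M)$.

Put $\beta=1+\Lambda_t\ge1+\|u_t\|/\lambda$. The step has length at most $\beta\mathcal L_t\le\beta e^{-\Lambda_t}$. Along it, (3) gives $\|\nabla\mathtt T\|\le2\beta$ and $\|\nabla^2\mathtt T\|_{\rm op}\le4\beta$, so every margin moves by at most one. Since $|J'|,J''\le J$, the Hessian of $\mathcal L$ has operator norm at most $8e\beta^2\mathcal L_t\le\kappa_t$ along the step. This proves (13).

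Next, $\|u_t\|\|\nabla_u\mathcal L_t\|\ge\mathbb S[gM]\ge(1-\kappa_t)(\Lambda_t+1)\mathcal L_t$. Since $(1-\kappa_t)^2(\Lambda_t+1)\ge\Lambda_t$, we get
$$(1-\kappa_t)\|\nabla_u\mathcal L_t\|\ge\gamma_t\mathcal L_t.$$
With (13), this gives the first part of (14). Using $\Delta\Lambda_t\ge-\Delta\mathcal L_t/\mathcal L_t$, it also gives
$$\Lambda_{t+1}\ge\gamma_t\big(\|u_t\|+\eta\|\nabla_u\mathcal L_t\|\big)+(1-\kappa_t)\eta\|\nabla_W\mathcal L_t\|^2/\mathcal L_t .$$
The first bracket is at least $\|u_{t+1}\|$, which proves the second part. ∎

## B Proofs of Even Pairs Problem

We choose a large constant $A\ge B+1000$ depending on $B$, and then choose $C_0$ depending on $A$ and $B$. Since $\lambda\ge C_0K\ge C_0N$, we may assume that $\lambda/N$ exceeds any given constant. In Lemmas B.1 and B.2, the constants $C$ do not depend on $A$. Afterwards $A$ is fixed and absorbed into them.

### B.1 Phase 1

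**Lemma B.1 (Initialization).** *There is a time $t_0$ with*
$$A\le z_{t_0}\le A+1,\qquad\|u_{t_0}\|^2\le A^2+CA,\qquad\|W_{t_0}\|\le B+1.$$
*Both $\eta t_0$ and $\max_{t\le t_0}\|\theta_t\|$ are bounded in terms of $A$ and $B$.*

*Proof.* Fix $R$ and consider $\eta t\le R$. For $\lambda$ large, Lemma A.2 and induction give $\|\theta_t\|\le C_R$, and the descent inequality holds. Write $o(1)$ for quantities bounded by $C_R'/\lambda$, where $C_R,C_R'$ depend only on $R,B$. Then $H\le2$, and (4) gives $\|W_t-W_0\|=o(1)$. By (1), (6) and (7),
$$\Delta z=\eta\big(G_1/2+o(1)\big),\qquad\Delta(\|u\|^2-z^2)\le\eta\big(CG_1+o(1)\big)+\eta^2\|\nabla\mathcal L\|^2 .$$
While $z<A$, (7) gives $G_1\ge g_A:=g(A/2+C)$, and so $\Delta z\ge\eta g_A/4$. Take $R=4(A+B)/g_A+1$. Then $z$ first reaches $A$ at a time $t_0\le R/\eta$, and $z_{t_0}\le A+1$.

Summing the first relation gives $\sum_{t<t_0}\eta G_1\le CA$. Descent and (5) give $\sum_{t<t_0}\eta^2\|\nabla\mathcal L_t\|^2\le C$. Summing the second relation completes the proof. ∎

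From time $t_0$ on, we compare GD with auxiliary sequences. Set $Q=A^2$ and $\rho_L=\|W^{(L)}\|$ at time $t_0$, and define
$$\Delta Q=\eta zG_1,\qquad\Delta\rho_L=\frac{\eta zG_L}{4\lambda L}\quad(2\le L\le N),\qquad Z^2=Q+\|\rho\|^2 .$$
Write $\delta_t=\delta(Z_t)$. Let $t_3\le\infty$ be the first time with $Z_t>\lambda/A$.

**Lemma B.2 (Balance).** *For $A$ large, the following hold for $t_0\le t\le t_3$.*

1. *The sequences $Q,\rho_L,Z$ are nondecreasing up to time $t$, and $Z$ at most doubles in each step. Also $\|W_t^{(L)}\|\le120\rho_L$ for $L\ge2$, and $\|\theta_t\|\le125Z_t\le\lambda/4$.*
2. *Both $z_t$ and $\|u_t\|$ equal $(1+O(\delta_t))Z_t$ and lie in $[0.9Z_t,1.1Z_t]$.*
3. *We have $\|r-\rho\|\le C\delta_tZ_t$ at time $t$, and $\sum_{k=t_0}^{t-1}\eta\mathcal D(k)\le Z_t^2$.*
4. *We have $G_1\le2e^{-z/8}G_2\le G_2$, and $m_L\ge-1$ for all $L\ge2$.*

*Proof.* We prove parts 1–3 by induction. They hold at $t_0$ by Lemma B.1. Suppose they hold at all times $k$ with $t_0\le k<t\le t_3$.

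At such a time, $Z/2\le z\le\|u\|\le2Z$. Hence the increments are nonnegative, $\Delta Q\le2\eta Z$ and $\|\Delta\rho\|\le\eta Z/\lambda$. So $Z$ at most doubles. It follows that $A\le Z_k\le2\lambda/A$ and $\delta_k^2\le3/A$ for all $t_0\le k\le t$. By (4), $\|\Delta W^{(L)}\|\le16e^2\Delta\rho_L$, which gives the bound on $W_t^{(L)}$.

Lemmas A.2–A.4 apply at each $k<t$. Since $\|W^{(L)}\|\le120\rho_L$, we have $\eta\mathcal E\le C\Delta(Z^2)$. Thus (10) and (11) give
$$\Delta(z^2-\|W^\circ\|^2)\ge\Delta Q-\mathrm{err},\qquad\Delta(\|u\|^2-\|r\|^2)\le\Delta Q-2\eta\mathcal D+\mathrm{err},$$
where $\mathrm{err}=C\delta\,\Delta(Z^2)+\eta^2\|\nabla\mathcal L\|^2$.

We sum the errors. Since $Z\delta(Z)$ is increasing,
$$\sum_k\delta_k\Delta(Z_k^2)\le3\delta_tZ_t\sum_k\Delta Z_k\le3\delta_tZ_t^2 .$$
Lemma A.2 gives $\|\theta_t\|\le\min\{CZ_t,\lambda\}$. Descent and (5) then give $\sum_k\eta^2\|\nabla\mathcal L_k\|^2\le CZ_t$. The initial discrepancies are at most $CA$ by Lemma B.1, and $A\le Z_t\le\delta_tZ_t^2$. Therefore, at time $t$,
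$$\begin{aligned}z^2\le\|u\|^2+2\sum_k\eta\mathcal D(k)&\le Q+\|r\|^2+C\delta Z^2\\&\le Q+\|W^\circ\|^2+C\delta Z^2\le z^2+2C\delta Z^2 .\end{aligned}\tag{15}$$
The third inequality holds because the $V_L$ are orthonormal and supported on the rows of position one. So all quantities in this cycle agree up to $O(\delta Z^2)$.

Next we compare $r$ with $\rho$. By (9), $\Delta r_L=(1+O(\delta_k))\Delta\rho_L$. Group the steps according to $Z_k\in[2^j,2^{j+1})$. In group $j$ we have $\delta_k\le2\delta(2^j)$, and the nonnegative increments of $\rho$ sum to a vector of norm at most $2^{j+2}$. Since $\sqrt Z\delta(Z)$ is increasing,
$$\|r-\rho\|\le C+C\sum_{j\ge0:\,2^j\le Z_t}2^j\delta(2^j)\le C\delta_tZ_t .$$
Thus $Q+\|r\|^2=(1+O(\delta_t))Z_t^2$. Also $z_t>0$, since $z_{t-1}\ge A/2$ and $|\Delta z|\le C\eta$ by (6). For $A$ large, (15) now proves parts 2 and 3. Finally, $\|\theta_t\|\le\|u_t\|+B+120\|\rho\|\le125Z_t\le\lambda/4$. This closes the induction.

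For part 4, (7) shows that margins of length one are at least $z/4$, while those of length two are at most $z/8$. This gives the bound on $G_1$. Also $\Delta r_L\ge\Delta\rho_L/2$ at every step, so $r_L\ge\rho_L/2-C$. Substituting in (9) gives $m_L\ge-CZ/\lambda\ge-1$ for $A$ large. ∎

**Proof of Theorem 4.1.** Suppose $t_0\le t<t_3$ and $Z_t\ge\lambda^{1/4}$. Part 4 of Lemma B.2 gives $\Delta Q\le16\lambda e^{-z/8}\Delta\rho_2\le\Delta\rho_2$. Consequently,
$$Q_t\le4\sqrt\lambda+Z_t\qquad\text{for all }t_0\le t\le t_3.\tag{16}$$
It also follows that $\Delta(Z^2)\le C\eta Z^2/\lambda$ once $Z\ge\lambda^{1/4}$. Growing from $2\lambda^{1/4}$ to $\lambda^{1/3}$ therefore takes at least $c\lambda\log\lambda/\eta$ steps. Until then $\|\theta_t\|\le C\lambda^{1/3}$. This gives the lower bound on $t_1$, and (5) gives the lower bound on the loss.

Lemma B.2 shows $t_0<t_1\le t_3$. For $t_0\le t<t_1$ we have $Z_t\le2\sqrt\lambda$, so $H\le C$. By (7), outputs of length two are bounded, so $G_2\ge c$. Hence $\Delta\rho_2\ge c\eta(1+\rho_2)/\lambda$. Since $\rho_2\le2\sqrt\lambda$ throughout, $\eta t_1\le C\lambda\log\lambda$.

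Finally, $Z_{t_1}=\Theta(\sqrt\lambda)$, so $\delta_{t_1}=O(\lambda^{-1/4})$. The alignment follows from part 2 of Lemma B.2. ∎

### B.2 Phase 2

**Lemma B.3.** *For $t_0\le t\le t_3$,*
$$Z_t^2+\sum_{k<t}\eta\mathcal L_k\le C\lambda K\log(\lambda+\eta t).$$

*Proof.* Put $Y=K^{-1}\sum_{L\ge2}L\rho_L\le Z$. Then $\Delta Y=\eta z(G-G_1)/(4\lambda K)$. Since $G_1\le G/2$ and $z\ge Z/2$,
$$\eta G\le16\lambda K\,\Delta Y/Z.\tag{17}$$
As $1+Y_{k+1}\le4Z_k$, we have $\Delta Y/Z\le4\Delta\log(1+Y)$. Hence
$$\sum_{k=t_0}^{t-1}\eta G(k)\le C\lambda K\log\lambda.\tag{18}$$

For any $a$ we have $gM\le ag+e^{-a}$. Take $a=\log(\lambda+\eta t)$ and sum $\Delta\|u\|^2=2\eta\mathbb S[gM]+\eta^2\|\nabla_u\mathcal L\|^2$. Using descent, we obtain for $0\le t'\le t$
$$\|u_t\|^2-\|u_{t'}\|^2\le2\log(\lambda+\eta t)\sum_{k=t'}^{t-1}\eta G(k)+CN.\tag{19}$$
If $Z_t\le4Z_{t_0}$, the bound on $Z_t$ is immediate. Otherwise let $t'>t_0$ be the first time with $Z_{t'}\ge Z_t/4$, so that $Z_{t'}\le Z_t/2$. The left side of (19) is then at least $Z_t^2/2$. By (17), the sum on the right is at most $64\lambda K$. This bounds $Z_t$.

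For the loss, we claim $\mathcal L\le C(G+\mathcal D)$. If $M\ge-2$, then $J(M)\le(1+e^2)g$. If $M<-2$, then $L\ge2$, and $m_L\ge-1$ gives
$$(g(M)-g(m_L))(m_L-M)\ge(g(-2)-g(-1))|M|/2\ge cJ(M).$$
The claim follows from (1). Sum it using (18) and part 3 of Lemma B.2. The steps before $t_0$ add at most $CN$. ∎

If $t_3<\infty$, Lemma B.3 gives $(\lambda/A)^2\le C\lambda K\log(\lambda+\eta t_3)$. Since $\lambda/K\ge C_0\log\lambda$, there is a constant $c_1\in(0,1]$, independent of $C_0$ once $C_0$ is large, with $\log(\eta t_3)\ge c_1\lambda/K$. Take $C_0\ge7/c_1$. Let $t_2$ be the first time with $\log(\eta t)\ge6\nu$. Then $\log(\eta t_2)\le7\nu$ and $t_0<t_2\le t_3$.

**Proof of Theorem 4.2.** The times in the statement satisfy $t_2\le t\le t_3$.

*Step 1: the size of $Z_t$.* The loss is nonincreasing, so Lemma B.3 gives $\mathcal L_t\le C\lambda K\tau e^{-\tau}\le C\lambda^2e^{-\tau}$. Therefore
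$$\Lambda_t\ge\tau-3\nu\ge\tau/2.\tag{20}$$
As in the first lines of the proof of Lemma A.5, every margin is at least $\Lambda_t$. So $m_L\ge\Lambda_t$. Multiply the first part of (9) by $4\lambda L^2/K$ and sum over $L$ to get
$$4\lambda K\Lambda_t\le z_t\langle W_t,P\rangle+C\delta_tZ_t^2\le CZ_t^2 .\tag{21}$$
With Lemma B.3, this gives $Z_t^2=\Theta(\lambda K\tau)$. In particular,
$$\Lambda_{t_2}=\Theta(\nu),\qquad\gamma_{t_2}^2=\Theta\big(\nu/(\lambda K)\big).\tag{22}$$
So Lemma A.5 applies at $t_2$, and hence at every later time.

*Step 2: the size of $\Lambda_t$.* For $t_2\le k<t$ we have $\|u_k\|\le\lambda$, so $\|\nabla\mathcal L_k\|\le2\mathcal L_k$. Then (13) gives $\Delta(1/\mathcal L_k)\le16\eta$. By (22), $1/\mathcal L_t\le e^{C\nu}+16\eta t$. Together with (20), this shows
$$\Lambda_t=\tau+O(\nu)=(1+O(\varepsilon))\tau.$$

*Step 3: the directions.* For $t_2\le k\le t$, Step 1 gives $c\lambda\le Z_k^2\le C\lambda K\tau$. Hence $\delta_k\le C\varepsilon$. Also $\kappa_k\le1/\lambda\le\varepsilon$. By (9), Lemma B.2 and Lemma A.5,
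$$\|\nabla_W\mathcal L_k\|\ge\langle P,-\nabla_W\mathcal L_k\rangle=\frac{(1+O(\delta_k))Z_k(G-G_1)}{4\lambda K}\ge\frac{(1-C\varepsilon)\mathcal L_k\|u_{k+1}\|}{4\lambda K},$$
where we used $\|u_{k+1}\|\le\|u_k\|+1$. So (14) gives $4\lambda K\Delta\gamma_k\ge(1-C\varepsilon)\|\Delta W_k\|$. Sum over $t_2\le k<t$ and use $\|W_{t_2}\|\le C\sqrt{\nu/\tau}\,Z_t$ to obtain
$$4\lambda K\Lambda_t\ge\|u_t\|\|W_t\|-C\varepsilon Z_t^2.\tag{23}$$
Both $z_t$ and $\|u_t\|$ equal $(1+O(\varepsilon))Z_t$. Comparing (21) with (23) therefore gives
$$\langle W_t,P\rangle\le\|r\|\le\|W_t\|\le\langle W_t,P\rangle+C\varepsilon Z_t .$$
By (16) and part 3 of Lemma B.2, $\|r\|=(1+O(\varepsilon))Z_t$. Thus all four quantities in the theorem equal $(1+O(\varepsilon))Z_t$. Finally, (21), (23) and Step 2 give $Z_t^2=(1+O(\varepsilon))4\lambda K\tau$. ∎

**Proof of the first two claims of Theorem 4.4.** For $t\le t_2$, monotonicity of the loss and Lemma B.3 give
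$$\eta t\mathcal L_t\le\sum_{k<t_2}\eta\mathcal L_k\le C\lambda K\nu.$$
For every $t>t_2$, (14) and (22) give
$$\frac1{\mathcal L_t}\ge\frac1{\mathcal L_{t_2}}+\frac{c\nu\eta(t-t_2)}{\lambda K}\ge\frac{c\eta t}{\lambda K\nu}.$$

For the converse, apply (19) with $t'=0$ and $t=t_2$. Since $\|u_{t_2}\|^2\ge c\lambda K\nu$ and $G\le\mathcal L$, we get $\sum_{k<t_2}\eta\mathcal L_k\ge c\lambda K$. The terms with $\eta k\le1$ contribute at most $CN$. The others contribute at most $C\nu\sup_k\eta k\mathcal L_k$. The claim follows. ∎

### B.3 Phase 3

In this subsection, constants may depend on all parameters except time, and sums start at $t_2$. By the bound just proved, $\mathcal L_t=O(1/t)$. Consequently,
$$\|\Delta u_t\|=O(1/t),\qquad\|u_t\|=O(\log t),\qquad M\ge\Lambda_t\ge\log t-O(1).\tag{24}$$
Also $\gamma_t\ge\gamma_{t_2}>0$.

Let $\omega=1-\varphi_1$ on positive strings and $\omega=\varphi_1$ on negative strings. Put $b_t=\eta\mathbb S[g\omega]$, evaluated at time $t$.

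**Lemma B.4.** *We have $\|W_t\|=O(\log t)$ and $\sum_{k<t}b_k\log k=O(\log t)$.*

*Proof.* Since $\sum_\ell\varphi_\ell(U_\ell-\mathtt T)=0$ and the entropy of $\varphi$ is at most $\log N$,
$$\Big|\sum_\ell\varphi_\ell(U_\ell-\mathtt T)s_\ell\Big|=\Big|\sum_\ell\varphi_\ell(U_\ell-\mathtt T)\log\varphi_\ell\Big|\le2\|u\|\log N .$$
By (2) and (24), $\Delta\|W_t\|^2=O(\log t/t)$. This proves the first claim.

For $L\ge2$, write $\mathtt T=\varphi_1U_1+(1-\varphi_1)a$, where $a$ is the attention-weighted mean of $U_2,\dots,U_L$. Flipping the first symbol changes the label but leaves $a$ unchanged. Strings of length one give $U_1\ge\Lambda_t$. The negative member of each flipped pair has $\mathtt T<0$, so $a<0$. Thus $U_1-a\ge\Lambda_t$.

On a positive string, $\varphi_1U_1\ge\Lambda_t$, so $\varphi_1\ge\gamma_t$. On a negative string, $(1-\varphi_1)|a|\ge\Lambda_t$, so $1-\varphi_1\ge\gamma_t$. In both cases,
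$$\varphi_1(U_1-\mathtt T)=\varphi_1(1-\varphi_1)(U_1-a)\ge\gamma_t\Lambda_t\omega .$$
For length one, $\omega=0$. By (2), therefore, $2\lambda\sum_{L\ge2}\Delta r_L\ge\gamma_t\Lambda_tb_t$. Sum over time and use the first claim. ∎

**Lemma B.5.** *Fix a token $x$. Let $\chi=1$ if it is at position one and $\chi=-1$ otherwise. Put $f_t=\chi\langle u_t,x\rangle$. Then $f_t/\log t$ converges to $0$ or to $1$.*

*Proof.* Let $\varphi_x$ be the attention weight of $x$, taken to be zero when $x$ is absent. If $\chi y=-1$, then $\varphi_x\le\omega$. Hence
$$\Delta f_t=\eta\mathbb S[g\chi y\varphi_x]=\eta\mathbb S[g\varphi_x]+O(b_t).$$
Let $R_t=\lambda x^\top W_t\mathbf1$ be the scaled row sum of $W_t$ at $x$. By (2),
$$\Delta R_t=f_t\Delta f_t-\eta\mathbb S[g\varphi_xM].$$
By (24) and $g\le e^{-M}$, we have $g|M-\log t|=O(1/t)$. With $q_t=f_t-\log t$, it follows that
$$\Delta R_t=q_t\Delta f_t+O(b_t\log t+1/t).$$
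Lemma B.4 now gives $\sum_{k<t}q_k\Delta f_k=O(\log t)$. Since $\Delta f_k=\Delta q_k+\Delta\log k$ and $|\Delta q_k|=O(1/k)$,
$$\tfrac12q_t^2+\sum_{k<t}q_k\,\Delta\log k=O(\log t).$$
Interpolate $q_t$ linearly in $\tau=\log t$, starting at $\tau_0=\log t_2$. The resulting function is Lipschitz and satisfies
$$\tfrac12q(\tau)^2+\int_{\tau_0}^\tau q=O(\tau).\tag{25}$$

If $q(\tau)>0$, subtract (25) at the last earlier zero of $q$, or at $\tau_0$ if there is none. The integral between the two times is nonnegative, so $q(\tau)\le O(\sqrt\tau)$.

Now put $h(\tau)=-2\tau^{-2}\int_{\tau_0}^\tau q$ and $h_+=\max\{h,0\}$. By (25), $h=(q/\tau)^2+O(1/\tau)$. So $h$ is bounded and $\liminf h\ge0$. The upper bound on $q$ gives $-q/\tau=\sqrt{h_+}+o(1)$. Differentiating,
$$\tau h'(\tau)=-2q/\tau-2h=2\big(\sqrt{h_+}-h\big)+o(1).$$
For large $\tau$, each positive level other than $1$ can therefore be crossed in only one direction. Hence $h$ converges. Its limit is $0$ or $1$, since otherwise $\tau h'$ would have a nonzero limit and $h$ would be unbounded. Thus $q/\tau$ tends to $0$ or $-1$. ∎

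**Proof of Theorem 4.3.** By Lemma B.5, $u^*$ exists. Its entries lie in $\{0,1\}$ at position one and in $\{0,-1\}$ elsewhere. By (24), for each string,
$$1\ge y\langle u^*,v_t(X)\rangle=M/\log t+o(1)\ge1-o(1).\tag{26}$$
So attention concentrates on the tokens $x$ with $\langle u^*,x\rangle=y$. The strings $\mathtt a,\mathtt b$ force both entries at position one to be $1$. The strings $\mathtt{ab},\mathtt{ba}$ force both entries at position two to be $-1$. This proves parts 1 and 2, and shows that $u^*$ is feasible in part 3.

For any vector $u'$, (2) gives
$$\langle u',u_t\rangle=O(1)+\sum_{k<t}\eta\mathbb S\big[g\,y\langle u',v_k(X)\rangle\big].$$
Taking $u'=u^*$ and using (26),
$$\sum_{k<t}\eta G(k)=(1+o(1))\|u^*\|^2\log t.\tag{27}$$
For any feasible $u'$, the same identity and (27) give $\langle u',u^*\rangle\ge\|u^*\|^2$. Hence $\|u'\|^2\ge\|u^*\|^2+\|u'-u^*\|^2$, which proves part 3. ∎

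**Proof of the last claim of Theorem 4.4.** By Lemma A.5, $G(t)/\mathcal L_t\to1$. So (27) gives the stated limit of the averaged loss. That limit implies $\limsup\eta t\mathcal L_t\ge\|u^*\|^2$.

By (24) and Theorem 4.3, $\liminf\gamma_t\ge1/\|u^*\|$. Summing the first part of (14) gives $\limsup\eta t\mathcal L_t\le\|u^*\|^2$. Finally, $\|u^*\|^2=2+|S|\in\{4,\dots,2N\}$. ∎

## C Proofs of Parity Check Problem

**Proof of Corollary 5.1.** At the stated times, Theorem 4.4 gives $\mathcal L_t<\mu\log2$. By Lemma A.1, every margin is then positive.

Identify $\mathtt a$ with $1$ and $\mathtt b$ with $-1$. The model predicts the product of the first and last symbols of any string of length at most $N$. On input $w_1,\dots,w_L$, induction shows that round $j\le L-1$ appends $w_L\prod_{i\le j}w_i$. The last prediction is $\prod_{i\le L}w_i$, which equals $1$ exactly when the number of $\mathtt b$'s is even.

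For zero initialization and $\lambda=\Theta(N^{3/2}\log N)$, we have $\mu=1/2$ and $\lambda K\nu=O(N^3\log^2N)$. ∎
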